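# Sharp limits to nonparametric inference for functions of finite-state, inhomogeneous Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Bura showed that the state probabilities of an inhomogeneous Markov process can be estimated uniformly under a mixing condition that involves only pairs of times. We determine how far their result extends when the observed binary process is generated by a chain with a fixed number, $m$, of hidden states. The observed covariances are assumed to decay exponentially, but the hidden chain is arbitrary. For every $m\ge3$ we find the worst-case tail of a partial sum, up to logarithmic factors. In particular, the worst-case probability that a sum of $L$ terms deviates from its mean by a small fixed multiple of $L$ is $L^{-1-1/(2^r-1)+o(1)}$, where $r=\lfloor (m-1)/2\rfloor$. Suppose transitions occur at spacing $\delta$, and at least $1/\delta$ observations are made at random times. Then the local linear estimator with bandwidth $\delta^a$, $0<a<1$, is uniformly consistent in probability throughout the class if and only if $a<1/(2-2^{-r})$. For state probabilities of smoothness $\beta\in[1,2]$, the minimax uniform rate is $\delta^{\beta/(2\beta+2-2^{1-\lfloor m/2\rfloor})}$, up to logarithmic factors. All the lower bounds are attained by pairwise independent sequences.

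*Keywords:* bandwidth; binary time series; Chebyshev's inequality; hidden Markov model; local linear methods; minimax rate; pairwise independence

## 1. Introduction

A record of the presence or absence of a species is usually a summary of something more detailed. Abundance, or the condition of the habitat, might move among several levels in a Markovian way, while only one bit is recorded at each epoch. The recorded process is then seldom Markovian.

Hall and Bura (2004) developed local linear methods for estimating the probability, $p(t)$, of presence at time $t$. They proved uniform consistency for bandwidths $h=\delta^a$ with $\frac12<a<1$, where $\delta$ is the time between transitions. Their mixing condition asks only that the covariance of two observations decay exponentially. The Markov property converts this into bounds for moments of all orders.

It is natural to ask whether finitely many hidden states would serve as well. We shall show that two hidden states do, and that three do not. With three or four states the estimator can fail as soon as $a\ge\frac23$; with five or six, as soon as $a\ge\frac47$; and so on. These thresholds are exact and decrease to $\frac12$. Thus every exponent in Hall and Bura's range fails for some finite number of hidden states. From four states onwards, no estimator attains the classical uniform rate of convergence.

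Behind these results is a probability inequality of independent interest. For $L$ pairwise independent fair bits, Chebyshev's inequality bounds the probability of a deviation of order $L$ by $O(L^{-1})$, and in general this is sharp. When the bits are generated with $m$ hidden states the correct order, apart from logarithms, is $L^{-2}$ for $m=3,4$, $L^{-4/3}$ for $m=5,6$, $L^{-8/7}$ for $m=7,8$, and so on.

The model is described in Section 2 and the extremal processes in Section 3. The main results are stated in Section 4 and proved in Section 5.

Related work includes that of Stone (1982) on optimal uniform rates for independent data, Masry (1996) on local polynomial methods under strong mixing, and Truquet (2019) on slowly varying, contracting Markov kernels. The concentration inequalities for hidden Markov chains of Kontorovich and Ramanan (2008) and Paulin (2015) depend on mixing of the hidden chain, which we do not assume. Closest in spirit is the paper of Hammond *et al.* (2012), who deduce exit-time bounds from pairwise decorrelation for stationary, reversible chains. For extremal pairwise independent bits, without a restriction on states, see Benjamini *et al.* (2012, Section 4.8). We know of no earlier polynomial improvement of Chebyshev's inequality that uses only covariance decay and a bound on the number of hidden states.

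Our proofs borrow dyadic martingale decompositions of the kind used by Maxwell and Woodroofe (2000) and Peligrad and Utev (2005), the truncation method of Fuk and Nagaev (1971), and the past and future predictor spaces of realization theory (Akaike 1975). The Appendix proves a martingale counterpart of the 'coin theorem' for branching programs; see Brody and Verbin (2010), Steinberger (2013) and Steinke *et al.* (2014, Theorem 1.5).

## 2. Model and method of inference

### 2.1. Sequences with hidden states

Call $Y_1,\dots,Y_L$ an *$m$-state sequence* if there are random variables $H_0,\dots,H_L$, each taking at most $m$ values, such that, for every $k$,

$$(H_0,Y_1,H_1,\dots,Y_k)\quad\text{and}\quad(Y_{k+1},H_{k+1},\dots,Y_L,H_L)$$

are conditionally independent given $H_k$. Equivalently, the law of $(Y_k,H_k)$ given the past depends only on $H_{k-1}$ and $k$. The dependence on $k$ is unrestricted. In computer science such sequences are called small-space sources (Kamp *et al.* 2011).

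Any function of an $m$-state Markov chain, recorded with or without independent errors, is an example. Conversely, a binary $m$-state sequence is a function of the Markov chain $(H_k,Y_k)$, which has at most $2m$ states.

The definition is symmetric under reversal of time. Concatenating independent $m$-state sequences gives an $m$-state sequence. A random choice between an $m_1$-state and an $m_2$-state sequence gives an $(m_1+m_2)$-state sequence.

### 2.2. Data and estimator

Let $N=1/\delta$ be an integer, and let $X_1,\dots,X_N$ be an $m$-state sequence with values in $\{0,1\}$. Put $X(t)=X_k$ for $(k-1)\delta<t\le k\delta$, $X(0)=X_1$, and $p(t)=P\{X(t)=1\}$. We observe $(T_i,X(T_i))$ for $1\le i\le n$. The local linear estimator of Hall and Bura (2004, equation (2.4)) is

$$\hat p(t)=\frac1{nh}\sum_{i=1}^n\tilde K_t\Big(\frac{t-T_i}h\Big)X(T_i),\qquad \tilde K_t(y)=K(y)\,\frac{A_2(t)-yA_1(t)}{A_0(t)A_2(t)-A_1(t)^2},\tag{2.1}$$

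where $A_j(t)=(nh)^{-1}\sum_iK\{(t-T_i)/h\}\{(t-T_i)/h\}^j$. Take $\hat p(t)=\frac12$ if the denominator vanishes.

**Assumption 2.1.** *The $T_i$ are independent of one another and of $X$, and have a fixed density $f$ on $[0,1]$ which is continuous and positive. The kernel $K$ is a symmetric, Lipschitz probability density supported in $[-1,1]$. Finally, $n\ge N\to\infty$.*

In this setting, conditions (4.3) and (4.4) of Hall and Bura, imposed without a burn-in period, become

$$|p(t_1)-p(t_2)|\le B_1\delta^{-1}\{\max(|t_1-t_2|,\delta|\log\delta|)\}^2,\tag{2.2}$$

$$|\operatorname{cov}(X_k,X_l)|\le B_2\exp(-B_3|k-l|)\qquad(k\ne l),\tag{2.3}$$

for fixed positive constants $B_1,B_2,B_3$. They also keep $p$ away from 0 and 1. All our examples have $\frac14\le p\le\frac34$.

Throughout, $m\ge2$ is fixed, and

$$r=\lfloor (m-1)/2\rfloor,\qquad s=\lfloor m/2\rfloor-1,\qquad \alpha_j=(1-2^{-j})^{-1},\qquad\alpha_0=\infty .$$

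## 3. Examples

### 3.1. Negative correlation with few states

A rare, persistent departure from the mean creates positive correlation. To conceal it, we need a source of negative correlation over long ranges.

**Lemma 3.1.** *Let $j,\ell\ge1$, $c_j=\frac14\,9^{-j}2^{-2^j}$ and $0\le\gamma\le c_j\ell^{-\alpha_j}$. There is a $2j$-state sequence $Z_1,\dots,Z_\ell$ with $|Z_k|\le1$, $EZ_k=0$ and $E(Z_kZ_l)=-\gamma$ for all $k\ne l$.*

**Proof.** Fix an integer $q\ge1$. We construct, by induction on $j$, a centred $2j$-state sequence of length $q^{2^j-1}$, bounded by $3^j$, in which distinct terms have covariance $-\frac14q^{-2^j}$.

Put $R=q^{2^{j-1}}$ and let $\tau$ be uniform on $\{1,\dots,2R\}$. For $j=1$ take $Z_b=\mathbf 1(\tau=b)-(2R)^{-1}$ for $1\le b\le R$, with state $H_b=\mathbf 1(\tau\le b)$.

For $j\ge2$, concatenate $R$ independent copies of the preceding sequence, independent of $\tau$. Call the result $Z'$, and call the copies blocks. For $k$ in block $b$ put

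$$Z_k=\mathbf 1(\tau=b)-\frac1{2R}+\Big(\frac{4R}{2R-b}\Big)^{1/2}\mathbf 1(\tau>b)\,Z_k' .$$

Then $|Z_k|\le1+2\cdot3^{j-1}\le3^j$. Terms in different blocks have covariance $-1/(4R^2)$. Distinct terms in block $b$ have covariance

$$\frac1{2R}-\frac1{4R^2}-\frac{4R}{2R-b}\cdot\frac{2R-b}{2R}\cdot\frac1{4R}=-\frac1{4R^2}.$$

The state at $k$ is '$\tau<b$', or '$\tau=b$', or, when $\tau>b$, the current state of $Z'$. This makes $2j$ states and completes the induction.

Now take $q=\lceil\ell^{1/(2^j-1)}\rceil$, so that $q^{-2^j}\ge2^{-2^j}\ell^{-\alpha_j}$. Keep the first $\ell$ terms, and multiply them by a suitable constant in $[0,3^{-j}]$. □

### 3.2. Two extremal processes

Given an $m$-state sequence $V_k$ with $|V_k|\le2$, generate conditionally independent bits with

$$P(X_k=1\mid V)=\tfrac12+\tfrac18V_k .$$

Then $X$ is an $m$-state sequence. If the $V_k$ are uncorrelated, the $X_k$ are pairwise independent. In both constructions below, time is divided into consecutive windows which behave independently, and $V_k=0$ at any times left over.

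*The burst process* is defined for $r\ge1$. Windows have length $\ell$, and $\pi=c_r\ell^{-\alpha_r}$. With probability $\pi$ a window is a 'burst', and $V_k=1-\pi$ throughout it. Otherwise $V_k=Z_k-\pi$, where $Z$ is given by Lemma 3.1 with $j=r$ and $\gamma=\pi$. Then $EV_k=0$ and, for distinct times in a window,

$$E(V_kV_l)=\pi(1-\pi)^2+(1-\pi)(\pi^2-\pi)=0.$$

The number of states is at most $2r+1\le m$.

*The volatile process* has windows consisting of $R$ blocks of length $\ell$. Each window has a parameter $\mu\in[-\frac12,\frac12]$, and each time has a deterministic weight $\varphi_k\in[0,1]$. If $s\ge1$, put $\pi=\frac12c_s\ell^{-\alpha_s}$. With probability $\pi$ a window is 'volatile', and $V_k=\varphi_k\sigma_b$ in block $b$, where $\sigma_1,\dots,\sigma_R$ are independent signs with mean $\mu$. Otherwise $V_k=\varphi_k(\mu+Z_k)$, where the blocks carry independent copies of the sequence in Lemma 3.1, with $j=s$ and $\gamma=\pi(1-\mu^2)/(1-\pi)$.

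In either case the conditional mean of $V_k$ is $\mu\varphi_k$, so terms in different blocks are uncorrelated. Distinct terms in one block have covariance

$$\varphi_k\varphi_l\{\pi(1-\mu^2)-(1-\pi)\gamma\}=0.$$

The number of states is at most $2s+2\le m$. If $s=0$ we take $\ell=\pi=1$, which gives independent bits.

## 4. Theoretical properties

Define

$$\Psi_m(L,x)=(L/x^2)^{\alpha_s}+L\,x^{-1-\alpha_r},$$

where a term involving $\alpha_0$ is read as zero. The two terms correspond to the volatile and burst processes, respectively. Our first result shows that, up to logarithms, nothing worse can occur.

**Theorem 4.1.** *(a) For each $D>0$ there is a constant $C=C(m,B_2,B_3,D)$ with the following property. Let $L\ge3$, and let $Y_1,\dots,Y_L$ be an $m$-state sequence with $|Y_k|\le1$ and $EY_k=0$, whose covariances obey the bound (2.3). Then, for $x\ge L^{1/2}(\log L)^C$,*

$$P\Big(\max_{l\le L}\Big|\sum_{k\le l}Y_k\Big|>x\Big)\le(\log L)^C\,\Psi_m(L,x)+L^{-D}.$$

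*(b) For each $m\ge3$ there is a constant $c>0$ such that, whenever $L^{1/2}\le x\le cL$, some $m$-state sequence of pairwise independent fair bits satisfies*

$$P\Big\{\sum_{k\le L}(X_k-\tfrac12)>x\Big\}\ge c\,\Psi_m(L,x).$$

For $m=3,4,5$ the worst-case tails are therefore $Lx^{-3}$, $L^2x^{-4}$ and $L^2x^{-4}+Lx^{-7/3}$, apart from logarithms.

Next we identify the admissible bandwidths. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and put $a_m=1/(2-2^{-r})$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and take $h=\delta^a$ with $0<a<1$.*

*(a) If $a<a_m$ then $\|\hat p-p\|_\infty\to0$ in probability, uniformly over binary $m$-state sequences satisfying (2.2) and (2.3).*

*(b) If $a\ge a_m$ then there are $m$-state sequences of pairwise independent bits, with $p\equiv\frac12$, for which*

$$\liminf_{N\to\infty}P(\|\hat p-p\|_\infty>\tfrac1{10})>0.$$

*If $a>a_m$, this probability converges to 1.*

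Finally we consider arbitrary estimators. For $1\le\beta\le2$, let $\mathcal C_m(\beta)$ be the class of binary $m$-state sequences which satisfy (2.3) and have $P(X_k=1)=\bar p(k\delta)$, for a function $\bar p:[0,1]\to[\frac14,\frac34]$ with

$$|\bar p'|\le B_1,\qquad|\bar p'(t_1)-\bar p'(t_2)|\le B_1|t_1-t_2|^{\beta-1}.$$

**Theorem 4.3.** *Let Assumption 2.1 hold, let $1\le\beta\le2$, and put $\epsilon_N=\delta^{\beta/(2\beta+2-2^{-s})}$.*

*(a) If $h=\epsilon_N^{1/\beta}$ then, for some $C>0$,*

$$\sup_{\mathcal C_m(\beta)}P\{\|\hat p-p\|_\infty>\epsilon_N(\log N)^C\}\to0 .$$

*(b) For some $c>0$ and all large $N$, every estimator $\tilde p$ satisfies*

$$\sup_{\mathcal C_m(\beta)}P(\|\tilde p-p\|_\infty\ge c\,\epsilon_N)\ge c .$$

*This remains true if the whole path is observed and the $X_k$ are known to be pairwise independent.*

**Table 1.** Exact exponents for $m$ hidden states.

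| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | limit |
|---|---|---|---|---|---|---|---|
| Large deviations, $\alpha_r$ | $\infty$ | 2 | 2 | 4/3 | 4/3 | 8/7 | 1 |
| Critical bandwidth, $a_m$ | 1 | 2/3 | 2/3 | 4/7 | 4/7 | 8/15 | 1/2 |
| Minimax rate, $\beta=1$ | 1/3 | 1/3 | 2/7 | 2/7 | 4/15 | 4/15 | 1/4 |
| Minimax rate, $\beta=2$ | 2/5 | 2/5 | 4/11 | 4/11 | 8/23 | 8/23 | 1/3 |

Table 1 shows that the two kinds of loss alternate. Passing to an odd number of states narrows the range of bandwidths, and passing to an even number slows the optimal rate. In every case Hall and Bura's estimator is optimal up to logarithms when used with the bandwidth of Theorem 4.3, which is larger than those their theorem covers.

We have not tried to optimize the powers of the logarithms. Our convergence statements are in probability, whereas Hall and Bura's, for observed Markov processes, are almost sure. Note also that smoothness is required only of $p$. The hidden transition matrices in Section 3 change rapidly with time.

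## 5. Technical arguments

### 5.1. Predictor spaces

In this subsection $Y$ is a centred $m$-state sequence of length at most $L$, with $|Y_k|\le1$. Put

$$\lambda=\log L,\qquad\rho=L^{-D-3},\qquad\xi=\rho^2,\qquad\xi_j=3^{m-j}\xi .$$

We may suppose that $L$ is large, since for bounded $L$ Theorem 4.1(a) becomes trivial on increasing $C$. Constants $C$ depend only on $m,B_2,B_3,D$, and may change at each appearance.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Let $E_k$ denote expectation given $\mathcal F_k=\sigma(H_0,Y_1,\dots,Y_k,H_k)$. Let $\mathcal H_k$ be the space of centred functions of $H_k$, so that $\dim\mathcal H_k\le m-1$. For an interval of integers $I=(u,v]$ put

$$|I|=v-u,\qquad S_I=\sum_{k\in I}Y_k,\qquad\Gamma(I)=\sum_{k\in I}\|E_uY_k\|.$$

We shall twice use the following decomposition of $S=\sum_{k\in I}\theta_kY_k$, where the $\theta_k\in[-1,1]$ are constants. For $0\le i\le i_0=\lceil\log_2|I|\rceil$, cut $I$ into consecutive intervals $J$ of length $2^i$, the last possibly shorter. Put $R_i=\sum_JE_{u(J)}\sum_{k\in J}\theta_kY_k$, where $u(J)$ is the left endpoint of $J$. Then

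$$S=M_*+\sum_{i=0}^{i_0}M_i,\tag{5.1}$$

where $M_*=S-R_0$, $M_i=R_i-R_{i+1}$ for $i<i_0$, and $M_{i_0}=E_uS$.

The term $M_*$ is a sum of martingale differences bounded by 2. For $i<i_0$, $M_i$ is the sum of the martingale differences

$$d_J=(E_{u(J)}-E_{u(J')})\sum_{k\in J}\theta_kY_k,$$

where $J'$ ranges over the intervals at level $i+1$ that split in two, and $J$ is the second part of $J'$. Regard $M_{i_0}$ as a single difference $d_I$. Each $M_i$ is thus indexed by at most $2^{1-i}|I|$ disjoint intervals $J\subseteq I$, with

$$|J|\le2^i,\qquad|d_J|\le2^{i+1},\qquad\|d_J\|\le\Gamma(J).\tag{5.2}$$

For $0\le j\le m$, a *$j$-system* on $I=(u,v]$ consists of subspaces $G_k\subseteq\mathcal H_k$ of dimension at most $j$, for $u\le k\le v$, and weights $w_l\ge0$, for $l\in I$, such that

$$\operatorname{dist}(E_kg,G_k)\le\xi_j\|g\|\qquad(g\in G_l,\ u\le k\le l\le v),\tag{5.3}$$

$$|\langle Y_k,g\rangle|\le\xi_j\|g\|\qquad(g\in G_l,\ u<k\le l\le v),\tag{5.4}$$

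$$\operatorname{dist}(E_kY_l,G_k)\le w_l\qquad(u\le k<l\le v).\tag{5.5}$$

Informally, $G_k$ contains the predictions of the future and is orthogonal to the past. A system restricts to any subinterval, and a single point always carries a system with zero subspaces and weight 1.

Write $w(J)=\sum_{l\in J}w_l$, and let $\Pi_k$ be the orthogonal projection onto $G_k$. Put $\kappa_j=1-\frac12\alpha_j$, reading $|I|^{\kappa_0}$ as zero. Then $0=\kappa_1<\kappa_2<\dots<\frac12$, and

$$\kappa_j(3-2\kappa_{j-1})=1\qquad(j\ge2).\tag{5.6}$$

**Lemma 5.1.** *Suppose $I=(u,v]$ carries a $j$-system.*

*(i) We have $\Gamma(I)\le\lambda^C\{|I|^{\kappa_j}+w(I)\}$.*

*(ii) If $j\ge1$, and $\|\Pi_v\psi\|\ge\rho$ for some unit vector $\psi\in\mathcal H_u$, then $I$ can be partitioned into at most $\lambda^C$ intervals, each carrying a $(j-1)$-system of total weight at most $6\{|I|^{\kappa_j}+w(I)\}$.*

**Proof.** For $j=0$, (i) follows from (5.5). Let $j\ge1$ and assume (i) for $j-1$.

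*Step 1: the endpoint states say little about a sum.* We claim that, if $I$ carries a $(j-1)$-system with weights $w'$, then any $S$ as in (5.1) satisfies

$$\|E(S\mid H_u,H_v)\|\le\lambda^{C_1}\{|I|^{\kappa_j}+w'(I)\},\tag{5.7}$$

for a constant $C_1>0$. Lemma A.2 and (5.2) give

$$\|E(M_*\mid H_u,H_v)\|\le\lambda^C,\qquad\|E(M_i\mid H_u,H_v)\|\le\lambda^C2^i,$$

the case $i=i_0$ being trivial. We use the second bound when $2^i\le|I|^{\kappa_j}$. For larger $i$, orthogonality and the induction hypothesis give

$$\|M_i\|\le\Big\{\sum_J\Gamma(J)^2\Big\}^{1/2}\le\lambda^C\big\{|I|^{1/2}2^{i(\kappa_{j-1}-1/2)}+w'(I)\big\}.$$

The first term in the last braces is absent if $j=1$, and otherwise is at most $|I|^{\kappa_j}$, by (5.6). Summing over $O(\lambda)$ levels proves (5.7).

*Step 2: removing one dimension.* Put $\eta=\frac14\lambda^{-C_1}$. Call an interval $I=(u,v]$ with a $j$-system *steady* if some unit vector $\phi\in G_v$ has $\|\phi-E_u\phi\|\le\eta$. We show that a steady interval carries a $(j-1)$-system with

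$$w'(I)\le6\{|I|^{\kappa_j}+w(I)\}.\tag{5.8}$$

Put $\bar\phi=E_u\phi$, $G_k'=\{g\in G_k:\langle\bar\phi,g\rangle=0\}$ and $\phi_k=\Pi_kE_k\phi$. Then $\|\phi_k\|\le1$ and, by (5.3),

$$\langle\bar\phi,\phi_k\rangle\ge\|\bar\phi\|^2-\xi_j\ge\tfrac12 .$$

Hence $\dim G_k'\le j-1$. For any $z\in L^2(P)$, subtracting the appropriate multiple of $\phi_k$ from $\Pi_kz$ shows that

$$\operatorname{dist}(z,G_k')\le3\operatorname{dist}(z,G_k)+2|\langle\bar\phi,z\rangle| .$$

Also $\langle\bar\phi,E_kz\rangle=\langle\bar\phi,z\rangle$ for $k\ge u$, and $\xi_{j-1}=3\xi_j$. Therefore the $G_k'$ form a $(j-1)$-system with weights $w_l'=3w_l+2|\langle\bar\phi,Y_l\rangle|$.

It remains to bound $\Sigma=\sum_{l\in I}|\langle\bar\phi,Y_l\rangle|$. Choose signs $\theta_l$ so that $\Sigma=\langle\bar\phi,S\rangle$. Since $\bar\phi-\phi$ is a function of $(H_u,H_v)$ with norm at most $\eta$, (5.7) and (5.4) give

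$$\Sigma=\langle\bar\phi-\phi,S\rangle+\langle\phi,S\rangle\le\tfrac14\{|I|^{\kappa_j}+3w(I)+2\Sigma\}+L\xi_j .$$

Thus $2\Sigma\le2|I|^{\kappa_j}+3w(I)$, which implies (5.8).

*Step 3: proof of (ii).* Put $\nu_k=\|\Pi_k\psi\|\le1$. If $u\le k\le l\le v$, $\nu_l>0$ and $\phi=\Pi_l\psi/\nu_l$, then (5.3) gives

$$\nu_l=\langle\psi,E_k\phi\rangle\le\nu_k\|E_k\phi\|+\xi_j .\tag{5.9}$$

Taking $l=v$ shows that every $\nu_k\ge\rho/2$. If $\nu_l\ge(1-\frac14\eta^2)\nu_k$, then (5.9) yields

$$\|E_k\phi\|\ge1-\tfrac14\eta^2-2\xi_j/\rho\ge1-\tfrac12\eta^2 .$$

In that case $\|\phi-E_k\phi\|^2=1-\|E_k\phi\|^2\le\eta^2$, so $(k,l]$ is steady or empty.

Start at $k=u$, and take the largest $l\le v$ with $\nu_l\ge(1-\frac14\eta^2)\nu_k$. Remove $(k,l]$. If $l<v$, remove also the point $l+1$ and restart from $k=l+1$. Each restart multiplies $\nu_k$ by less than $1-\frac14\eta^2$, so there are at most $4\eta^{-2}\log(2/\rho)\le\lambda^C$ restarts. Now apply Step 2 to the steady pieces.

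*Step 4: proof of (i).* Since $E_uY_l\in\mathcal H_u$, it suffices to bound $\sum_{l\in I}|\langle\psi,Y_l\rangle|$ for each member $\psi$ of an orthonormal basis of $\mathcal H_u$. Let $v'$ be the largest $k\in[u,v]$ with $\|\Pi_k\psi\|\ge\rho$, or $v'=u$ if there is none.

For $l\ge v'+2$, (5.5) gives

$$|\langle\psi,Y_l\rangle|=|\langle\psi,E_{l-1}Y_l\rangle|\le\rho+w_l.$$

The term $l=v'+1$ is at most 1. If $v'>u$, partition $(u,v']$ as in (ii). Each piece $J$ contributes at most $\Gamma(J)$, which by the induction hypothesis is at most $\lambda^C\{|I|^{\kappa_j}+w(I)\}$. Adding these bounds proves (i). □

**Lemma 5.2.** *If $I$ carries a $j$-system and $y\ge\lambda L^{1/2}$, then*

$$P(|S_I|>y)\le\lambda^C\{(|I|/y^2)^{\alpha_j}+w(I)^2/y^2\}+\rho .$$

**Proof.** Use (5.1) with all $\theta_k=1$. The Azuma–Hoeffding inequality gives

$$P(|M_*|>y/2)\le2\exp\{-y^2/(32L)\}\le\rho.$$

Write $M_i=M_i'+M_i''$, where $M_i'$ collects the $d_J$ with $w(J)\le2^{i\kappa_j}$. If $j=0$, take $M_i'=0$. By Lemma 5.1(i), the differences in $M_i''$ satisfy $\|d_J\|\le\lambda^Cw(J)$. Hence $\|M_i''\|\le\lambda^Cw(I)$.

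The differences in $M_i'$ satisfy $\|d_J\|\le\lambda^C2^{i\kappa_j}$. Since $2\kappa_j=2-\alpha_j$, (5.2) gives

$$E|d_J|^{2\alpha_j}\le2^{(i+1)(2\alpha_j-2)}\|d_J\|^2\le\lambda^C2^{i\alpha_j}.$$

For martingale differences and $q\ge2$ we have $\|\sum d_J\|_q^2\le C_q\sum\|d_J\|_q^2$, by the square-function inequality of Burkholder (1973) and Minkowski's inequality. Taking $q=2\alpha_j$ yields $E|M_i'|^{2\alpha_j}\le\lambda^C|I|^{\alpha_j}$. Now apply Markov's inequality, at level $y/(C\lambda)$, to each $M_i'$ and $M_i''$. □

### 5.2. Proof of Theorem 4.1

**Proof of (a).** It is enough to prove that, for every interval $I_0\subseteq(0,L]$ and $x\ge\lambda^CL^{1/2}$,

$$P(|S_{I_0}|>x)\le\lambda^C\{\Psi_m(|I_0|,x)+L\rho\}.\tag{5.10}$$

Indeed, each initial segment is a union of $O(\lambda)$ dyadic intervals. There are $O(L)$ dyadic intervals, on $O(\lambda)$ levels, and $\Psi_m$ is superadditive in its first argument. A union bound then gives (a).

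In proving (5.10) we may split the sum into $\lambda^C$ parts and treat each separately. Split first into residue classes modulo $\lceil C\lambda\rceil$, replacing the terms outside a given class by zero. By (2.3), we may thus assume that

$$|E(Y_kY_l)|\le\xi^{4m}/L\qquad(k\ne l).\tag{5.11}$$

*Step 1: construction of systems.* For $k\in I_0$ define linear maps from Euclidean $\mathbb R^L$ to $\mathcal H_k$ by

$$\Phi_k\theta=E\Big(\sum_{l>k}\theta_lY_l\Bigm|H_k\Big),\qquad\Phi_k'\theta=E\Big(\sum_{l\le k}\theta_lY_l\Bigm|H_k\Big).$$

Together they have at most $2m-2$ non-zero singular values. So, for some $i=i(k)\in\{0,\dots,2m-2\}$, neither has a singular value in $(\xi^{i+1},\xi^i]$. Let $G_k$ and $U_k$ be the spans of the left singular vectors of $\Phi_k$ and $\Phi_k'$, respectively, whose singular values exceed $\xi^i$.

Every $g\in G_k$ equals $\Phi_k\theta$ for some $\theta$ supported on indices greater than $k$, with $|\theta|\le\xi^{-i}\|g\|$. Moreover, $\operatorname{dist}(\Phi_k\theta,G_k)\le\xi^{i+1}|\theta|$ for every $\theta$. The analogous statements hold for $U_k$. Conditional independence and (5.11) now give

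$$|\langle z,g\rangle|\le\xi\|z\|\|g\|\qquad(z\in U_k,\ g\in G_k).\tag{5.12}$$

In particular, $\dim G_k+\dim U_k\le m-1$. Hence each $k$ can be assigned one of three types:

1. $\dim G_k\le s$;
2. $\dim U_k\le s$;
3. $m$ is odd, $\dim G_k=\dim U_k=r=s+1$, and $\mathcal H_k=G_k+U_k$.

Split $I_0$ into at most $6m$ classes according to type and the value of $i(k)$. Fix a class $k_0<\dots<k_q$, and discard $Y_{k_0}$, which is bounded by 1. What remains,

$$H_{k_0},Y_{k_1},H_{k_1},\dots,Y_{k_q},H_{k_q},$$

is an $m$-state sequence when read in either direction.

Let $k\le l$ belong to the class, and represent $g\in G_l$ as $\Phi_l\theta$ as above. Then $E(g\mid H_k)=\Phi_k\theta$, which lies within $\xi^{i+1}\xi^{-i}\|g\|=\xi\|g\|$ of $G_k$. This is (5.3). The same representation and (5.11) give (5.4). Taking $\theta$ to be a coordinate vector gives (5.5) with weights $\xi$. Thus the $G_k$ form a system for the subsequence. Likewise, the $U_k$ form a system for its reversal.

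For types 1 and 2, Lemma 5.2 with $j=s$ gives the bound in (5.10). It remains to treat type 3, for which we relabel the times as $0,\dots,q$.

*Step 2: intervals over which the hidden chain does not mix.* Let $\varrho(k,l)$ be the maximum of $\langle\psi,\chi\rangle$ over unit vectors $\psi\in\mathcal H_k$ and $\chi\in\mathcal H_l$. Put $t_0=0$. While $t_{b-1}<q$, let $t_b$ be the first $t>t_{b-1}$ with $\varrho(t_{b-1},t)\le4\rho$, or $t_b=q$ if there is none. Put $I_b=(t_{b-1},t_b]$.

Write $I_b=(u,v+1]$ and suppose $v>u$. There are unit vectors $\psi\in\mathcal H_u$ and $\chi\in\mathcal H_v$ with $\langle\psi,\chi\rangle>4\rho$. Let $\Pi_k'$ be the projection onto $U_k$. Since $\mathcal H_k=G_k+U_k$, (5.12) implies that, on $\mathcal H_k$, the operator $\Pi_k+\Pi_k'$ is within $2\xi$ of the identity. Consequently, for $u\le k\le v$,

$$4\rho<\langle\psi,\chi\rangle=\langle E(\psi\mid H_k),E(\chi\mid H_k)\rangle\le\|\Pi_k\psi\|+\|\Pi_k'\chi\|+2\xi .\tag{5.13}$$

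Let $k^*$ be the largest $k\in[u,v]$ with $\|\Pi_k\psi\|\ge\rho$, or $k^*=u$ if there is none. Lemma 5.1(ii), with $j=r$, applies to $(u,k^*]$ unless that interval is empty. By (5.13) it also applies, in reversed time, to $(k^*+1,v]$ unless that interval is empty. At most two points of $I_b$ remain.

Hence $I_b$ splits into at most $\lambda^C$ intervals, each carrying, in one direction or the other, an $s$-system of weight at most $12|I_b|^{\kappa_r}$. This is trivially true also when $v=u$. By Lemma 5.2, for $y\ge\lambda^CL^{1/2}$,

$$P(|S_{I_b}|>y)\le\lambda^C\{(|I_b|/y^2)^{\alpha_s}+|I_b|^{2-\alpha_r}y^{-2}+\rho\}.$$

The left-hand side vanishes if $|I_b|\le y$. Otherwise $|I_b|^{2-\alpha_r}\le|I_b|\,y^{1-\alpha_r}$. Therefore

$$\sum_bP(|S_{I_b}|>y)\le\lambda^C\{\Psi_m(|I_0|,y)+L\rho\}.\tag{5.14}$$

*Step 3: combining the intervals.* For every $b$ except perhaps the last, the law of $(H_{t_{b-1}},H_{t_b})$ is within $m^2\rho$, in total variation, of the product of its marginals. By the Markov property the same holds for the whole past at $t_{b-1}$ and the whole future at $t_b$. So the $S_{I_b}$ with $b$ odd may be replaced by independent copies, at a cost of $m^2L\rho$ in probability. The same is true for $b$ even.

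By (5.11), $\sum_bES_{I_b}^2\le2L$. The variables $\min(S_{I_b},y)$ have non-positive means and are bounded above by $y$. For independent copies, the one-sided Bernstein inequality shows that their sum over either parity exceeds $x$ with probability at most $\exp\{-x^2/(4L+xy)\}$. With $y=x/\lambda^2$ this is at most $\exp(-\lambda^2/5)\le\rho$. The probability that truncation changes any term is bounded by (5.14). Treating $-S_{I_b}$ in the same way completes the proof of (5.10). □

**Proof of (b).** It suffices to attain each term of $\Psi_m$ separately.

Take the burst process with $\ell=\lceil32x\rceil\le L$ and $W=\lfloor L/\ell\rfloor$ windows. Since $\ell^2\ge L$, we have $\pi L\le\ell/16$, and so $W\pi\le\frac1{16}$. Exactly one burst occurs with probability at least $W\pi(1-W\pi)\ge cLx^{-1-\alpha_r}$.

Given this event and the position of the burst, $\sum(X_k-\frac12)$ has mean at least $(\ell-\pi L)/8\ge3x$. Its variance is at most $L/4$, because the conditional covariances are non-positive. By Chebyshev's inequality it exceeds $x$ with conditional probability at least $\frac{15}{16}$.

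If $s\ge1$, take the volatile process with one window, $\mu=0$, $\varphi_k=1$, $\ell=\lceil5000x^2/L\rceil\le L$ and $R=\lfloor L/\ell\rfloor$. The window is volatile with probability $\pi\ge c(L/x^2)^{\alpha_s}$. By symmetry and the Paley–Zygmund inequality, $\sum\sigma_b\ge\frac12R^{1/2}$ with probability at least $\frac3{32}$.

Given volatility and such signs, $\sum(X_k-\frac12)$ has mean at least $\ell R^{1/2}/16\ge(\ell L/2)^{1/2}/16\ge3x$, and variance at most $L/4$. Chebyshev's inequality applies as before. □

### 5.3. Proofs of Theorems 4.2 and 4.3

In both theorems $h=\delta^a$ for some $a\in(0,1)$. Constants may now depend also on $a$, $\beta$, $B_1$, $K$ and $f$. We first reduce the estimation error to partial sums.

For any function $z$ with $|z|\le1$ we have, with probability tending to 1 uniformly in $z$,

$$\sup_J\Big|\frac1n\sum_iz(T_i)\mathbf 1(T_i\in J)-\int_Jzf\Big|\le C(h\delta\log N)^{1/2},\tag{5.15}$$

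where $J$ ranges over subintervals of $[0,1]$ of length at most $2h$. For the $O(N^2)$ intervals whose endpoints are multiples of $\delta$, this follows from Bernstein's inequality and $n\ge N$. The same bound for $z\equiv1$ controls the two end cells of a general interval.

Apply (5.15) with $z\equiv1$ and integrate by parts. This gives $A_j(t)=\int y^jK(y)f(t-hy)\,dy+o(1)$, uniformly in $t$, where $f=0$ outside $[0,1]$. By Assumption 2.1, the $A_j$ are therefore bounded and $A_0A_2-A_1^2$ is bounded away from zero. Hence $\tilde K_t$ has uniformly bounded supremum and total variation, and the weights in (2.1) have bounded absolute sum.

Those weights reproduce linear functions. So the error that results from replacing $X$ by $p$ in (2.1) is at most $Cb_N$, where $b_N=h^\beta+\delta$ in the class $\mathcal C_m(\beta)$. Under (2.2) we may take $b_N=h\log N$, as is seen by applying (2.2) in steps of length $\delta\log N$.

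Next put $Y_k=f_k(X_k-EX_k)$, where $f_k$ is the average of $f/\|f\|_\infty$ over the $k$th cell. Cover $1,\dots,N$ by $O(1/h)$ consecutive windows of length $L=\lceil Nh\rceil$, padding the last with zeros. Let $\Delta$ be the largest absolute partial sum of the $Y_k$ within a window. Then $|\int_J(X-p)f|\le C\delta(\Delta+1)$ for every $J$ in (5.15).

Apply (5.15) conditionally on $X$, with $z=X-p$, and integrate by parts again. With probability tending to 1, uniformly over the processes considered,

$$\|\hat p-p\|_\infty\le C\{b_N+(L^{-1}\log N)^{1/2}+\Delta/L\}.\tag{5.16}$$

Theorem 4.1(a), with $D$ large, shows that for $x\ge L^{1/2}(\log N)^C$,

$$P(\Delta>x)\le h^{-1}(\log N)^C\,\Psi_m(L,x)+o(1).\tag{5.17}$$

**Proof of Theorem 4.2.** For (a), take $x=\epsilon L$ with $\epsilon>0$ fixed. If $m=2$ then $\Psi_m=0$. Otherwise, since $\alpha_s\ge\alpha_r$,

$$h^{-1}\Psi_m(L,x)=O(N^{a-(1-a)\alpha_r}).$$

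The exponent is negative precisely when $a<\alpha_r/(1+\alpha_r)=a_m$. Now use (5.16) and (5.17).

For (b), necessarily $m\ge3$. Take the burst process with $\ell=\lceil3Nh\rceil$. Bursts occur independently, and their expected number is of exact order $N^{a-(1-a)\alpha_r}$. The probability of at least one burst is thus bounded away from zero if $a=a_m$, and tends to 1 if $a>a_m$.

Condition on the set of bursts, and let $t$ be the centre of the first. Then $\hat p(t)$ has the same law as it would have for independent bits with success probability $\frac58-\frac18\pi$. By part (a) with $m=2$, $\hat p(t)\to\frac58$ in conditional probability, uniformly in $t$. Since $p(t)=\frac12$, this proves (b). □

**Proof of Theorem 4.3.** Write $\epsilon=\epsilon_N$ and $h=\epsilon^{1/\beta}$. The definition of $\epsilon_N$ gives

$$Nh\epsilon^2=h^{-1/\alpha_s}\ge1.\tag{5.18}$$

For (a), take $x=L\epsilon(\log N)^{C'}$ in (5.17). If $s\ge1$, (5.18) yields

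$$h^{-1}(L/x^2)^{\alpha_s}\le(\log N)^{-2C'}.$$

Since $r\le s+1$ and $\beta\ge1$, we have $2^{-s}\le(1+\beta)2^{-r}$. This is equivalent to $(1+\beta)/(2\beta+2-2^{-s})\le a_m$. So, if $r\ge1$, then $L\epsilon\ge N^{1-a_m}=N^{1/(1+\alpha_r)}$, and

$$h^{-1}Lx^{-1-\alpha_r}\le2(\log N)^{-2C'}.$$

For large $C'$ the right-hand side of (5.17) tends to zero. Part (a) now follows from (5.16) and (5.18).

For (b), use the volatile process with $R=\lceil\epsilon^{-2}\rceil$ and $\ell=\lceil h^{-1/\alpha_s}\rceil$. Then $\pi\ge ch$. By (5.18), each window has duration $h_1=R\ell\delta\in[h,4h]$. We use $\lfloor1/h_1\rfloor$ windows.

Fix a smooth function $\varphi$, supported in $(0,1)$, with values in $[0,1]$ and equal to 1 on $[\frac13,\frac23]$. In the window starting at time $t_w$, take $\varphi_k=\varphi\{(k\delta-t_w)/h_1\}$ and $\mu=\mu_w=\pm c_0\epsilon$. Then

$$\bar p(t)=\tfrac12+\tfrac18\sum_w\mu_w\,\varphi\{(t-t_w)/h_1\}.$$

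We have $|\bar p'|\le Cc_0h^{\beta-1}$ and $|\bar p''|\le Cc_0h^{\beta-2}$. So, for small $c_0$, every choice of signs gives a pairwise independent member of $\mathcal C_m(\beta)$.

Choose the signs independently and uniformly. The set of volatile windows is independent of the signs, and is non-empty with probability bounded away from zero. Condition on this set, and consider its first window, $w$. Given that window's $\sigma_1,\dots,\sigma_R$, the entire path $X$ is independent of $\mu_w$.

The Kullback–Leibler divergence between the two possible laws of $(\sigma_1,\dots,\sigma_R)$ is at most $3Rc_0^2\epsilon^2\le6c_0^2$. For small $c_0$, Pinsker's inequality shows that every rule for guessing the sign of $\mu_w$ errs with probability at least $\frac14$. But whenever $\|\tilde p-p\|_\infty<c_0\epsilon/8$, the sign of $\tilde p-\frac12$ at the centre of the window is a correct guess. This proves (b). □

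## Appendix: Variation of martingales with few values

Let $L\ge3$ and $\lambda=\log L$. For a process $W_0,\dots,W_q$ with $q\le L$, put $\mathcal V(W)=\sum_kE|W_k-W_{k-1}|$.

**Lemma A.1.** *Let $j\ge1$.*

*(i) If $W$ is a supermartingale with values in $[0,1]$, and each $W_k$ takes at most $j$ values, then $\mathcal V(W)\le(40\lambda)^{j-1}$.*

*(ii) If $\phi$ is a martingale with values in $[0,1]$, and each $\phi_k$ takes at most $j$ non-zero values, then*

$$\mathcal V(\phi)\le10\lambda(40\lambda)^{j-1}E\phi_0+2L^{-4}.$$

**Proof.** Part (i) is clear for $j=1$. We show that (i) for $j$ implies (ii) for $j$, which in turn implies (i) for $j+1$.

For the first implication, suppose $E\phi_0>0$ and put $dQ=\phi_q\,dP/E\phi_0$. Under $Q$, $1/\phi_k$ is a supermartingale, since

$$E_Q(1/\phi_k\mid\mathcal F_{k-1})=P(\phi_k>0\mid\mathcal F_{k-1})/\phi_{k-1}.$$

By concavity and monotonicity, so is $Z_k=\min\{\log(1/\phi_k),5\lambda\}$. Under $Q$ each $Z_k$ takes at most $j$ values, all in $[0,5\lambda]$.

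On the event $\phi_{k-1}\ge L^{-5}$ we have $(\phi_k-\phi_{k-1})_+\le\phi_k|Z_k-Z_{k-1}|$. The complementary event contributes at most $L^{-5}$ to $E(\phi_k-\phi_{k-1})_+$. Therefore

$$E|\phi_k-\phi_{k-1}|=2E(\phi_k-\phi_{k-1})_+\le2(E\phi_0)\,E_Q|Z_k-Z_{k-1}|+2L^{-5}.$$

Sum over $k$, and apply (i) to $Z/(5\lambda)$, to obtain (ii).

For the second implication, let each $W_k$ take at most $j+1$ values. Replace $W$ by the Markov chain that has the same laws for consecutive pairs. This is again a supermartingale, and has the same value of $\mathcal V$. Let $E_k$ refer to its natural filtration.

Let $o_k$ be the least value taken by $W_k$ with positive probability. Conditioning on $W_{k-1}=o_{k-1}$ shows that $o_k\le o_{k-1}$. Put $R_k=W_k-o_k$ and $R_{-1}=0$. Define $e_l=R_l-E_lR_{l+1}$ for $l<q$, and $e_q=R_q$. Then $|e_l|\le1$. Also $\sum_lE|e_l|\le3$, because for $l<q$,

$$e_l=(W_l-E_lW_{l+1})-(o_l-o_{l+1}).$$

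For $0\le i\le l\le q$ put

$$\zeta_{il}=e_l\,\mathbf 1(R_{i-1}=0,\ R_i>0,\dots,R_l>0),$$

so that $\sum_{i,l}E|\zeta_{il}|\le3$. Iterating the identity $R_k=\mathbf 1(R_k>0)(e_k+E_kR_{k+1})$ gives $R_k=\sum_{i\le k\le l}E_k\zeta_{il}$, the sum being over $i$ and $l$. Hence

$$W_k-E_{k-1}W_k=\sum_{i\le k\le l}(E_k-E_{k-1})\zeta_{il}.\tag{A.1}$$

Fix $i$ and $l$. The term with $k=i$ has $L^1$ norm at most $2E|\zeta_{il}|$. For $i\le k\le l$, each of $E_k\zeta_{il}^+$ and $E_k\zeta_{il}^-$ is a function of $W_k$, multiplied by an indicator that vanishes when $W_k=o_k$. So each takes at most $j$ non-zero values, and (ii) applies to these two martingales.

Sum (A.1) in $L^1$ over $k$, and add the total expected drift of $W$, which is at most 1. We obtain

$$\mathcal V(W)\le1+3\{2+10\lambda(40\lambda)^{j-1}\}+4(L+1)^2L^{-4}\le(40\lambda)^j .\qquad\square$$

**Lemma A.2.** *In the setting of Section 5.1, let $u=k_0<\dots<k_q=v$ and $M=\sum_{i=1}^qd_i$, where $d_i$ is $\mathcal F_{k_i}$-measurable, $E_{k_{i-1}}d_i=0$ and $|d_i|\le1$. Then $\|E(M\mid H_u,H_v)\|\le\lambda^C$.*

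**Proof.** Let $A$ be an event specifying the values of $H_u$ and $H_v$, and put $\phi_i=P(A\mid\mathcal F_{k_i})$. By the Markov property, $\phi_i$ takes at most $m$ non-zero values. Lemma A.1(ii) gives

$$|E(M\mathbf 1_A)|=\Big|\sum_iE\{d_i(\phi_i-\phi_{i-1})\}\Big|\le\mathcal V(\phi)\le(40\lambda)^mP(A)+2L^{-4}.$$

Thus $|E(M\mid A)|\le(40\lambda)^m+2$ whenever $P(A)\ge L^{-4}$. Since $|M|\le L$, the remaining events contribute at most $m^2L^{-2}$ to $\|E(M\mid H_u,H_v)\|^2$. □
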